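\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Exact Norm Cost of Trading Width for Depth\\ in Linear State-Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear state-space model (SSM) with $l$ diagonal layers of width $m$ can represent every one-layer diagonal SSM of width $K=l(m-1)+1$. Bao, Yu, Jiang and Li proved that if the shallow weights are bounded by $c_1$, then deep weights bounded by $2c_1^{2/(l+1)}$ suffice. In this paper, we determine the optimal bound. First, we prove that it is exactly $(Kc_1^2/m)^{1/(l+1)}$ for every depth and every width $m\ge6$. Measured by the product of the weight bounds, the overhead of the conversion thus falls from $2^{l+1}$ to $K/m\le l$, and no further improvement is possible. Next, we treat narrower layers and show that the best replacement for the constant $2$ is $1+\Theta(\ln l/l)$, uniformly over all widths $m\ge2$. This gives the asymptotics of the minimal depth under any norm budget larger than one. Finally, for normal state matrices we find the optimal bound up to an absolute constant.
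\end{abstract}

\section{Introduction}

State-space models process long sequences by stacking linear recurrences, often with diagonal state matrices \cite{S4,DSS,Mamba}. Without activations such a stack computes a convolution, so deep and shallow models can be compared through their kernels. This is a convenient setting in which to ask what depth contributes.

Bao, Yu, Jiang and Li \cite{Bao} showed that depth allows smaller weights. Let $\cH^m_{c,l}$ be the class of kernels of diagonal linear SSMs with depth $l$, width $m$ and weights bounded by $c$, and put $K=l(m-1)+1$. Their Theorem 4.2 states that
\begin{equation}\label{old}
\sup_{\rho\in\cH^K_{c_1,1}}\inf\{c_2>0:\rho\in\cH^m_{c_2,l}\}\le 2c_1^{\frac2{l+1}}.
\end{equation}
The factor $2$ is paid in each of the $l+1$ weight matrices. Hence \eqref{old} guarantees a representation only when $c_2^{l+1}\ge2^{l+1}c_1^2$. For $c_1>1$ and $c_2\le2$ it gives no guarantee at any depth, and no lower bound accompanies it.

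We show that the true overhead is not exponential in the depth, and we compute it. Our contributions are the following.
\begin{itemize}
\item In Theorem \ref{exact}, we prove that for all $l\ge1$ and $m\ge6$ the inclusion $\cH^K_{c_1,1}\subseteq\cH^m_{c_2,l}$ holds if and only if $c_2^{l+1}\ge(K/m)c_1^2$.
\item In Theorem \ref{narrow}, we bound the overhead for the remaining widths, linearly in $l$ for $m=3,4,5$ and polynomially for $m=2$. Corollary \ref{depth} deduces sharp asymptotics for the minimal depth for every $c_2>1$.
\item In Theorem \ref{normal}, we find the order of the optimal bound for normal state matrices. It is smaller than the bound of \cite{Bao} by a factor of order $m^{l/(l+1)}$.
\end{itemize}

\section{Related works}

\paragraph{Depth in state-space models}
The closest work is \cite{Bao}, and we know of no earlier improvement of \eqref{old}. We take three ideas from it: sorting the eigenvalues by modulus, collecting partial outputs in states with eigenvalue zero, and, for width two, expanding the kernel along chains of eigenvalues. Lizaire et al.\ \cite{Lizaire} prove a strict depth hierarchy for linear RNNs using delay tasks. Zubi\'c et al.\ \cite{Zubic} and Heo et al.\ \cite{Heo} study depth in more general SSMs through function composition and Lie algebras. These results concern what can be represented, while ours concern the size of the weights.

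\paragraph{Representation costs of linear networks}
The least parameter norm that represents a given map has been computed for many feedforward linear architectures \cite{Dai,Ongie}. Our reduction to path weights is the rescaling argument behind path norms \cite{NTS}.

\paragraph{Spectral factorization and log-optimality}
The Fej\'er--Riesz theorem is a known source of hidden convexity in filter design and beamforming \cite{Wu,Karipidis}. We show that it is compatible with bounds on individual residues. We then use the first-order condition familiar from log-optimal portfolios \cite{BellCover}, and the standard fixed-point argument for variational inequalities \cite{HS}. For width two we have to order the factors of a product so that it stays small. Similar ordering problems arise in Newton interpolation \cite{Reichel}, and our solution uses a quadratic majorization of distances as in Weiszfeld's method \cite{Weiszfeld}.

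\section{Problem Formulation}

\subsection{Deep Linear SSMs and Their Paths}

We use the model of \cite{Bao}. For a scalar input $x(t)$, $t\ge0$, set $h_0(t)=x(t)$ and
\[
h_k(t)=A_kh_k(t-1)+B_kh_{k-1}(t),\quad h_k(-1)=0\quad(1\le k\le l),\qquad y(t)=C^Th_l(t).
\]
Here $B_1,C\in\C^{m\times1}$ and the other matrices lie in $\C^{m\times m}$. Then $y=\rho*x$, and the kernel $\rho$ has the transfer function
\[
R(z)=\sum_{t\ge0}\rho(t)z^t=C^T(I-zA_l)^{-1}B_l\cdots(I-zA_1)^{-1}B_1 .
\]
We call the matrices a \emph{realization} of $\rho$ or of $R$. Each $A_k$ is required to have spectral radius less than one and, unless we say otherwise, to be diagonal.

We call the $i$-th coordinate of $h_k$ a \emph{node} with eigenvalue $(A_k)_{ii}$. A \emph{path} $\mathbf i=(i_1,\dots,i_l)$ selects one node in each layer. Expanding the matrix product gives
\begin{equation}\label{paths}
R(z)=\sum_{\mathbf i}\frac{W(\mathbf i)}{\prod_{k=1}^l\bigl(1-z(A_k)_{i_ki_k}\bigr)},\qquad
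W(\mathbf i)=C_{i_l}(B_l)_{i_li_{l-1}}\cdots(B_2)_{i_2i_1}(B_1)_{i_1}.
\end{equation}
The number $W(\mathbf i)$ is the \emph{weight} of the path.

\subsection{Norm-Constrained Hypothesis Spaces}

The space $\cH^m_{c,l}$ consists of the kernels having a realization of depth $l$ and width $m$ in which all entries of $B_1,\dots,B_l,C$ have modulus at most $c$. Membership depends only on path weights.

\begin{lemma}\label{rescale}
For $c>0$, a kernel lies in $\cH^m_{c,l}$ if and only if it has a realization of depth $l$ and width $m$ with $|W(\mathbf i)|\le c^{l+1}$ for every path.
\end{lemma}

The proof is in Appendix \ref{structures}. Throughout the paper we write
\[
K=l(m-1)+1,\qquad e_j(z)=\frac1{1-\lambda_jz}.
\]
The transfer functions of $\cH^K_{c_1,1}$ are the sums $R=\sum_{j=1}^Kr_je_j$ with $|\lambda_j|<1$ and $|r_j|\le c_1^2$. We refer to the $r_j$ as \emph{residues}. Multiplying all weights of a depth-$l$ model by $s$ multiplies its kernel by $s^{l+1}$. Hence there is a number $\Gamma_{l,m}$, independent of $c_1$, such that
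\begin{equation}\label{gamma}
\sup_{\rho\in\cH^K_{c_1,1}}\inf\{c_2>0:\rho\in\cH^m_{c_2,l}\}=\bigl(\Gamma_{l,m}\,c_1^2\bigr)^{\frac1{l+1}}.
\end{equation}
We call it the \emph{overhead}. Inequality \eqref{old} says that $\Gamma_{l,m}\le2^{l+1}$.

\section{Main Results}

We first compute the overhead, then consider narrow layers, the minimal depth and normal state matrices.

\subsection{The Optimal Norm Bound}\label{optimal}

\begin{theorem}\label{exact}
For all $l,m\ge1$ we have $\Gamma_{l,m}\ge K/m$. Equality holds whenever $m\ge6$, and also when $l\le2$ or $m=1$. In these cases, for every $c_1>0$,
\[
\sup_{\rho\in\cH^{l(m-1)+1}_{c_1,1}}\inf\{c_2>0:\rho\in\cH^m_{c_2,l}\}
=\Bigl(l-\frac{l-1}m\Bigr)^{\frac1{l+1}}c_1^{\frac2{l+1}},
\]
and $\cH^K_{c_1,1}\subseteq\cH^m_{c_2,l}$ if and only if $c_2^{l+1}\ge(K/m)c_1^2$.
\end{theorem}

The proof is in Appendix \ref{mainproofs}. For $l=24$ and $m=16$, the overhead is $361/16<23$, whereas \eqref{old} gives $2^{25}$. A worst-case target is the damped impulse train that equals $c_1^2K2^{-t}$ when $K$ divides $t+1$ and vanishes otherwise.

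The case of two layers shows where $K/m$ comes from. Suppose that $0<|\lambda_1|<\dots<|\lambda_{2m-1}|$ and $|r_j|\le1$. We use the identity
\begin{equation}\label{basic}
e_q=\Bigl(1-\frac{\lambda_p}{\lambda_q}\Bigr)e_pe_q+\frac{\lambda_p}{\lambda_q}e_p .
\end{equation}
Averaging it over $p\le m$, for each $q>m$, gives
\begin{equation}\label{two}
R=\sum_{p\le m}\Bigl(r_p+\frac1m\sum_{q>m}r_q\frac{\lambda_p}{\lambda_q}\Bigr)e_p
+\sum_{p\le m<q}\frac{r_q}m\Bigl(1-\frac{\lambda_p}{\lambda_q}\Bigr)e_pe_q .
\end{equation}
This is a realization with $A_1=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and $A_2=\operatorname{diag}(\lambda_{m+1},\dots,\lambda_{2m-1},0)$. The vectors $B_1$ and $C$ consist of ones, and the displayed coefficients are the entries of $B_2$. In the first sum they have modulus at most $1+(m-1)/m=K/m$. In the second sum, which is empty for $m=1$, they have modulus at most $2/m\le K/m$.

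For more layers we divide repeatedly, writing $R=T+\Phi R'$. The functions $T$ and $\Phi$ use the eigenvalues of the current layer, and $R'$ uses the later ones. The difficulty is to choose $\Phi$ so that the residues of $R'$ are small while those of $T$ are spread evenly over the layer. We take $\Phi$ to maximize a weighted geometric mean of its modulus at the later poles, subject to bounds on its coefficients. The bounds are then tuned by a fixed-point argument.

\subsection{Narrow Layers}

\begin{theorem}\label{narrow}
Let $l\ge2$. Then $\Gamma_{l,m}\le K/(m-2)$ for $m\in\{3,4,5\}$, and $\Gamma_{l,2}\le2(l+1)^\alpha$ for an absolute constant $\alpha\ge1$. Consequently, for all $l,m\ge2$ and $c_1>0$,
\[
\sup_{\rho\in\cH^K_{c_1,1}}\inf\{c_2>0:\rho\in\cH^m_{c_2,l}\}=\Bigl(1+\Theta\Bigl(\frac{\ln l}l\Bigr)\Bigr)c_1^{\frac2{l+1}},
\]
with absolute implied constants.
\end{theorem}

The proof is in Appendix \ref{mainproofs}. Together with Theorem \ref{exact}, this determines $\Gamma_{l,m}$ within a factor of three for every $m\ge3$. Width two needs a different construction, with two chains whose eigenvalues lie in opposite half-planes.

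\subsection{Minimal Depth under a Norm Budget}

For a shallow model of width $n+1$, we follow \cite{Bao} in giving the depth-$l$ model the width $m_l=\lceil n/l\rceil+1$. The depth required in the worst case is
\[
L(c_1,c_2)=\sup_{n\ge1}\ \sup_{\rho\in\cH^{n+1}_{c_1,1}}\min\{l:\rho\in\cH^{m_l}_{c_2,l}\}.
\]

\begin{corollary}\label{depth}
If $l$ divides $n$ and $n\ge5l$, then $\cH^{n+1}_{c_1,1}\subseteq\cH^{m_l}_{c_2,l}$ if and only if $c_2^{l+1}\ge\frac{l(n+1)}{n+l}c_1^2$. For every fixed $c_2>1$,
\[
L(c_1,c_2)=\frac{2\ln c_1+\Theta(\ln\ln c_1)}{\ln c_2}\qquad(c_1\to\infty).
\]
\end{corollary}

The proof is in Appendix \ref{mainproofs}. Theorem 4.3 of \cite{Bao} requires $c_2>2$ and gives the upper bound $\lceil2\ln c_1/\ln(c_2/2)-1\rceil$. The corollary extends the range to $c_2>1$ and identifies both the leading term and the order of the correction.

\subsection{Normal State Matrices}

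Define $\cG^m_{c,l}$ in the same way as $\cH^m_{c,l}$, allowing each $A_k$ to be a normal matrix with spectral radius less than one.

\begin{theorem}\label{normal}
For all $l,m\ge1$ and $c_1>0$,
\[
\Bigl(\frac{Kc_1^2}{m^l}\Bigr)^{\frac1{l+1}}\le
\sup_{\rho\in\cG^K_{c_1,1}}\inf\{c_2>0:\rho\in\cG^m_{c_2,l}\}
\le17\Bigl(\frac{Kc_1^2}{m^l}\Bigr)^{\frac1{l+1}}.
\]
\end{theorem}

The proof is in Appendix \ref{mainproofs}. Corollary 4.4 of \cite{Bao} bounds the middle expression by $2(Kc_1^2)^{1/(l+1)}$, which grows with $m$. Its true order is $m^{-(l-1)/(l+1)}c_1^{2/(l+1)}$, which decreases with $m$ when $l\ge2$. By Theorem \ref{exact}, diagonal layers admit no such gain.

\section{Conclusion}

We have found the exact weight bound needed to convert a shallow diagonal linear SSM into a deep one of width at least six. The overhead is $l-(l-1)/m$, and a damped impulse train attains it. At every width, the constant $2$ in \eqref{old} can be replaced by a quantity that tends to one with the depth.

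The results have two limitations.
\begin{itemize}
\item For $2\le m\le5$ and $l\ge3$ we do not know whether $\Gamma_{l,m}=K/m$. For $m=2$ our proof gives the unoptimized exponent $\alpha=10^4$, so at that width it improves on \eqref{old} only at very large depth.
\item The construction uses complex weights, as the hypothesis spaces permit, and relies on Brouwer's theorem. We give no efficient algorithm for it and make no claim about training.
\end{itemize}

\appendix
\section{Proofs of the lemmas and theorems}

\subsection{Proofs on Realizations}\label{structures}

\begin{proof}[Proof of Lemma \ref{rescale}]
Necessity is immediate. For sufficiency, let $d_k(i)$ be the largest modulus of a product $(B_k)_{i\,i_{k-1}}\cdots(B_1)_{i_1}$, and let $d_0=1$. Replace $(B_k)_{ij}$ by $(B_k)_{ij}d_{k-1}(j)/d_k(i)$, or by $0$ if $d_k(i)=0$. Replace $C_i$ by $C_id_l(i)$. A path through a node with $d_k(i)=0$ has weight zero before and after this change, and along every other path the new factors cancel. The kernel is therefore unchanged. The entries of each $B_k$ now have modulus at most $1$, and those of $C$ at most $c^{l+1}$. Multiply each $B_k$ by $c$ and $C$ by $c^{-l}$.
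\end{proof}

\paragraph{Generic targets.}
In all constructions we assume that
\begin{equation}\label{generic}
0<|\lambda_1|<\dots<|\lambda_K|<1,\qquad r_j\ne0\ \text{ for all }j,
\end{equation}
and we write $w_j=1/\lambda_j$. This loses nothing. After relabeling, any target is a limit of targets satisfying \eqref{generic} and the same bound on the residues. Our realizations have eigenvalues in $\{0,\lambda_1,\dots,\lambda_K\}$ and, after rescaling, uniformly bounded entries. A subsequence therefore converges to a realization of the given target with the same bound. The argument also applies to normal state matrices.

\begin{lemma}\label{nested}
Let $l\ge2$, and let $P_1,\dots,P_l$ be disjoint index sets with $|P_1|\le m$ and $|P_k|\le m-1$ for $k\ge2$. Suppose that
\begin{equation}\label{nest}
R_k=T_k+\Phi_kR_{k+1}\ \ (k<l),\quad R_l=T_l,\qquad T_k=\sum_{p\in P_k}H_pe_p,\quad\Phi_k=\sum_{p\in P_k}b_pe_p .
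\end{equation}
Then $R_1$ has a realization of depth $l$ and width $m$ whose nonzero path weights have the form $b_{p_1}\cdots b_{p_{k-1}}H_{p_k}$. Each of the $m-1-|P_2|$ unused nodes of the second layer can add a further term $\sum_{p\in P_1}W_{pq}e_pe_q$, and the only new path weights are the $W_{pq}$.
\end{lemma}

\begin{proof}
Give layer $k$ a node with eigenvalue $\lambda_p$ for each $p\in P_k$, and give its other nodes eigenvalue zero. For $k\ge2$, call one of these other nodes the accumulator. Let $o_k$ be its indicator vector, with $o_1=0$, and let $u_k$ be the indicator vector of $P_k$. Put $v_k=(b_p)_{p\in P_k}$, with $v_l=0$, and $g_k=(H_p)_{p\in P_k}+o_k$. All vectors are padded with zeros. Set
\begin{equation}\label{matrices}
B_1=u_1,\qquad B_{k+1}=u_{k+1}v_k^T+o_{k+1}g_k^T,\qquad C=g_l .
\end{equation}
By induction, the transfer function from the input to node $p\in P_k$ is $\Phi_1\cdots\Phi_{k-1}e_p$. The one to the accumulator of layer $k$ is $\sum_{i<k}\Phi_1\cdots\Phi_{i-1}T_i$. So the output is $R_1$, and the path weights are as stated. For the further term, give an unused node of layer two the eigenvalue $\lambda_q$, the incoming weights $W_{pq}$, and the entry $1$ in $g_2$.
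\end{proof}

\subsection{Splitting Off One Layer}

Fix nonempty index sets $P,J$ and a number $\varrho$ such that
\[
|\lambda_p|<\varrho<|\lambda_j|\qquad(p\in P,\ j\in J).
\]
Put $d=|P|$ and $\mathbb D=\{z:|z|<1/\varrho\}$, so that $w_j\in\mathbb D$ for $j\in J$. Let $V$ be the span of the $e_p$ with $p\in P$. For $\Phi\in V$, let $b_p(\Phi)$ be the coefficient of $e_p$. Since $\re(1-\zeta)^{-1}\ge1/2$ for $|\zeta|<1$, we have
\begin{equation}\label{half}
\Bigl|\sum_{p\in I}e_p(w_j)\Bigr|\ge\frac{|I|}2\qquad(I\subseteq P,\ j\in J).
\end{equation}

Identity \eqref{basic} can be written as $e_pe_j=e_p(w_j)(e_j-\lambda_pw_je_p)$. It follows that for every $\Phi\in V$ that does not vanish at the $w_j$,
\begin{equation}\label{divide}
\sum_{j\in J}r_je_j=\sum_{p\in P}\frac{\lambda_p}\varrho\tau_pe_p+\Phi\sum_{j\in J}r'_je_j,
\end{equation}
where
\begin{equation}\label{tau}
r'_j=\frac{r_j}{\Phi(w_j)},\qquad\tau_p=b_p(\Phi)\sum_{j\in J}r'_je_p(w_j)\,\varrho w_j .
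\end{equation}
Adding $\sum_{p\in P}r_pe_p$ to both sides of \eqref{divide} gives one step of \eqref{nest}, with
\begin{equation}\label{tap}
|H_p|\le|r_p|+|\tau_p| .
\end{equation}
Choose unimodular numbers $\omega_p$ with $\omega_p\tau_p=|\tau_p|$. For $U\subseteq P$, put $\Psi_U=\sum_{p\in U}\omega_pb_p(\Phi)e_p$. Since $|\varrho w_j|<1$,
\begin{equation}\label{dual}
\sum_{p\in U}|\tau_p|=\sum_{j\in J}r'_j\Psi_U(w_j)\,\varrho w_j\le\sum_{j\in J}|r'_j\Psi_U(w_j)| .
\end{equation}
We therefore want a $\Phi$ that dominates, on average over the $w_j$, every function obeying the same coefficient bounds. The next two lemmas provide one.

\begin{lemma}\label{factor}
If $\Phi_1,\Phi_2\in V$ are not both zero, there is $\Xi\in V$ without zeros in $\mathbb D$ such that
\[
|\Xi|^2\ge|\Phi_1|^2+|\Phi_2|^2\ \text{ on }\mathbb D,\qquad
|b_p(\Xi)|^2\le|b_p(\Phi_1)|^2+|b_p(\Phi_2)|^2\ \text{ for all }p\in P.
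\]
\end{lemma}

\begin{proof}
Rescale $z$ so that $\varrho=1$, and let $Q=\prod_{p\in P}(1-\lambda_pz)$. The $\lambda_p$ are distinct and nonzero, so $V=\{F/Q:\deg F<d\}$. Write $\Phi_i=F_i/Q$.

By the Fej\'er--Riesz theorem, a nonzero trigonometric polynomial of degree less than $d$ that is nonnegative on the unit circle equals $|F|^2$ there, for some polynomial $F$ of degree less than $d$ without zeros in $\mathbb D$. Apply this to $|F_1|^2+|F_2|^2$ and put $\Xi=F/Q$. The rational functions $\Phi_i/\Xi$ are bounded on the unit circle, so they have no poles in the closed disc. The function $|\Phi_1/\Xi|^2+|\Phi_2/\Xi|^2$ is subharmonic and equals one on the circle. The maximum principle gives the first inequality.

Write $G^*(z)=\overline{G(1/\bar z)}$. The identity $\Xi\Xi^*=\Phi_1\Phi_1^*+\Phi_2\Phi_2^*$ holds on the circle, hence as an identity of rational functions. Multiply it by $1-\lambda_pz$ and let $z\to1/\lambda_p$. This gives
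\[
b_p(\Xi)\,\overline{\Xi(\bar\lambda_p)}=b_p(\Phi_1)\,\overline{\Phi_1(\bar\lambda_p)}+b_p(\Phi_2)\,\overline{\Phi_2(\bar\lambda_p)} .
\]
The second inequality now follows from Cauchy--Schwarz and the first inequality at the point $\bar\lambda_p\in\mathbb D$, where $\Xi$ does not vanish.
\end{proof}

For $\xi\in[0,1]^P$, let $V_\xi=\{\Phi\in V:|b_p(\Phi)|\le\xi_p\text{ for all }p\}$.

\begin{lemma}\label{logopt}
Let $\xi\ne0$, and let $\mu_j>0$ for $j\in J$. The function $\mathcal L(\Phi)=\prod_{j\in J}|\Phi(w_j)|^{2\mu_j}$ has a positive maximum on $V_\xi$. The maximizer $\Phi$ is unique up to a unimodular factor, and
\begin{equation}\label{dominate}
\sum_{j\in J}\mu_j\Bigl|\frac{\Psi(w_j)}{\Phi(w_j)}\Bigr|^2\le\sum_{j\in J}\mu_j\qquad\text{for all }\Psi\in V_\xi .
\end{equation}
The numbers $\tau_p$ that \eqref{tau} assigns to the maximizer are continuous functions of $\xi\ne0$.
\end{lemma}

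\begin{proof}
The maximum exists by compactness. It is positive because $\mathcal L(\xi_pe_p)>0$ whenever $\xi_p>0$.

For $0<s<1$, apply Lemma \ref{factor} to $\sqrt{1-s}\,\Phi$ and $\sqrt s\,\Psi$. The resulting $\Xi$ lies in $V_\xi$, so $\mathcal L(\Xi)\le\mathcal L(\Phi)$. Hence
\[
\sum_{j\in J}\mu_j\ln\Bigl(1-s+s\Bigl|\frac{\Psi(w_j)}{\Phi(w_j)}\Bigr|^2\Bigr)\le0 .
\]
Dividing by $s$ and letting $s\to0$ gives \eqref{dominate}.

Suppose that $\Psi$ is also a maximizer, and take $s=1/2$. Then $|\Xi|^2\ge\frac12(|\Phi|^2+|\Psi|^2)\ge|\Phi\Psi|$ on $\mathbb D$, and maximality forces equality throughout at every $w_j$. So $|\Phi/\Xi|^2+|\Psi/\Xi|^2$ attains its maximum inside $\mathbb D$ and is constant. Its Laplacian is $4|(\Phi/\Xi)'|^2+4|(\Psi/\Xi)'|^2$, so both quotients are constant. Thus $\Psi$ is a multiple of $\Phi$, and the factor is unimodular because $\mathcal L(\Psi)=\mathcal L(\Phi)$.

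The $\tau_p$ do not change when $\Phi$ is multiplied by a nonzero constant, so they are functions of $\xi$. If $\xi^{(i)}\to\xi\ne0$, every element of $V_\xi$ is a limit of elements of $V_{\xi^{(i)}}$. Hence every limit point of maximizers for the $\xi^{(i)}$ is a maximizer for $\xi$, and in particular does not vanish at the $w_j$. Continuity follows from \eqref{tau} and compactness.
\end{proof}

We now choose $\xi$ so that no coefficient $H_p$ exceeds a prescribed level $\kappa$.

\begin{lemma}\label{step}
Let $r\in\C^{P\cup J}$ have at most $n$ nonzero entries, with $r_j\ne0$ for $j\in J$, and put $M=\sqrt n\,\|r\|_2$. Suppose that $M<d\kappa$ and that $|r_p|\le\kappa$ for all $p\in P$. Then there is $\Phi\in V$, nonzero at the $w_j$ and with all $|b_p(\Phi)|\le1$, for which the quantities in \eqref{tau} satisfy
\begin{equation}\label{caps}
|r_p|+|\tau_p|\le\kappa\quad(p\in P),\qquad\sum_{p\in P}\bigl(|r_p|+|\tau_p|\bigr)\le M .
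\end{equation}
Moreover, for $M'=\sqrt n\,\|r'\|_2$ and some integer $0\le\nu<d$,
\begin{equation}\label{pyth}
(\nu\kappa)^2+\Bigl(\frac{(d-\nu)M'}2\Bigr)^2\le M^2 .
\end{equation}
In particular,
\begin{equation}\label{recursion}
\frac4{M'^2}\ge\frac{d^2}{M^2}-\frac1{\kappa^2}.
\end{equation}
\end{lemma}

\begin{proof}
For $\xi\ne0$, take the maximizer of Lemma \ref{logopt} with $\mu_j=|r_j|^2$, and put $D_p(\xi)=|r_p|+|\tau_p|$. Write $r_P$ and $r_J$ for the two parts of $r$. Inequality \eqref{dominate} becomes
\begin{equation}\label{square}
\sum_{j\in J}|r'_j\Psi(w_j)|^2\le\|r_J\|_2^2\qquad(\Psi\in V_\xi).
\end{equation}
By \eqref{dual} and Cauchy--Schwarz for a sum with at most $n$ nonzero terms,
\begin{equation}\label{load}
\Bigl(\sum_{p\in U}D_p(\xi)\Bigr)^2\le n\Bigl(\|r_P\|_2^2+\sum_{j\in J}|r'_j\Psi_U(w_j)|^2\Bigr)\qquad(U\subseteq P).
\end{equation}
Since $\Psi_P\in V_\xi$, these two inequalities give $\sum_{p\in P}D_p(\xi)\le M$ for every $\xi\ne0$.

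The functions $\widetilde D_p(\xi)=\|\xi\|_\infty D_p(\xi)$, with $\widetilde D_p(0)=0$, are therefore continuous on $[0,1]^P$. By Brouwer's theorem, the map
\[
\xi\longmapsto\Bigl(\min\bigl\{1,\max\{0,\ \xi_p+\kappa-\widetilde D_p(\xi)\}\bigr\}\Bigr)_{p\in P}
\]
has a fixed point $\xi$. At this point, $\xi_p>0$ implies $\widetilde D_p\le\kappa$, and $\xi_p<1$ implies $\widetilde D_p\ge\kappa$. Since $\sum_p\widetilde D_p\le M<d\kappa$, some $\xi_p$ equals one, and so $\widetilde D_p=D_p$ for all $p$. If $\xi_p=0$, then $\tau_p=0$ and $D_p=|r_p|\le\kappa$. This proves \eqref{caps}.

Let $U=\{p:\xi_p<1\}$ and $\nu=|U|<d$, so that $D_p=\kappa$ on $U$. Put $\Theta=\sum_{p\in P\setminus U}e_p$. Both $\Psi_U+\Theta$ and $\Psi_U-\Theta$ lie in $V_\xi$. Averaging \eqref{square} over these two functions and applying \eqref{half} to $\Theta$, we obtain
\[
\sum_{j\in J}|r'_j\Psi_U(w_j)|^2+\frac{(d-\nu)^2}4\|r'\|_2^2\le\|r_J\|_2^2 .
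\]
Together with \eqref{load}, this gives \eqref{pyth}. Finally, Cauchy--Schwarz and \eqref{pyth} give
\[
d=\frac1\kappa\,(\nu\kappa)+\frac2{M'}\cdot\frac{(d-\nu)M'}2\le M\Bigl(\frac1{\kappa^2}+\frac4{M'^2}\Bigr)^{1/2},
\]
which is \eqref{recursion}.
\end{proof}

\subsection{A Minimum Principle in a Half-Plane}

The following lemma is needed only for width two.

\begin{lemma}\label{plane}
Let $\eta=10^{-4}$. Let $S\subset\C$ be a nonempty finite subset of a closed half-plane whose boundary passes through $0$. Let $f(z)=\sum_{b\in S}\mu_b|z-b|^\eta$ with all $\mu_b>0$. Then $f(a)\le f(0)$ for some $a\in S$.
\end{lemma}

\begin{proof}
Rotate so that the half-plane is $\re z\ge0$. The restriction of $f$ to the imaginary axis attains its minimum. It suffices to prove the claim with $0$ replaced by a minimizer, so after a translation we assume that $0$ is one. Suppose that $f(a)>f(0)$ for all $a\in S$. In particular $0\notin S$.

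Let $\pi$ be the probability measure on $S$ with $\pi(b)$ proportional to $\mu_b|b|^{\eta-2}$. Write $\E$ for its expectation and $\theta_b=\arg b$. The first and second derivative conditions for $y\mapsto f(iy)$ at $y=0$ are
\[
\E\im b=0,\qquad1-(2-\eta)\,\E\sin^2\theta_b\ge0 .
\]
The second says that $\E\cos^2\theta_b\ge(1-\varepsilon)/2$, where $\varepsilon=\eta/(2-\eta)<6\cdot10^{-5}$. Thus $\E\re b>0$, and after a dilation we may assume that $\E b=1$.

Apply the inequality $s^\eta-1\le\eta(s-1)$ with $s=|a-b|/|b|$. Since $f(a)>f(0)$, it gives
\[
0<2\,\E_b\,|b|\bigl(|a-b|-|b|\bigr)=|a|^2-2\re a-\E_b\bigl(|a-b|-|b|\bigr)^2\qquad(a\in S).
\]
In particular $|a|>2\cos\theta_a$. Multiplying by $\re a/|a|^2\ge0$, we get
\begin{equation}\label{defect}
\Delta(a):=\re a-2\cos^2\theta_a\ \ge\ \frac{\re a}{|a|^2}\,\E_b\bigl(|a-b|-|b|\bigr)^2\ \ge\ 0 .
\end{equation}
On the other hand, $\E\Delta=1-2\,\E\cos^2\theta_a\le\varepsilon$.

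Let $Z=\{a\in S:\cos\theta_a\ge\frac12,\ |a|\le3\cos\theta_a\}$. If $|a|>3\cos\theta_a$, then $\Delta(a)\ge\cos^2\theta_a$. Hence $\cos^2\theta_a\le\frac14+\Delta(a)+\frac34\mathbf 1_Z(a)$ on $S$. Taking expectations gives $\pi(Z)\ge\frac13-2\varepsilon>0.3$.

Every $a\in Z$ satisfies $|a|\ge1$ and $\re a/|a|^2\ge1/3$. The latter condition describes a disc of diameter $3$, so $Z$ can be partitioned into $81$ cells of diameter at most $\sqrt2/3<1/2$. For $a,b$ in the same cell, $(|a-b|-|b|)^2\ge1/4$. By \eqref{defect} and Cauchy--Schwarz,
\[
\E\Delta\ge\frac1{12}\sum_{\text{cells }Z'}\pi(Z')^2\ge\frac{0.3^2}{12\cdot81}>9\cdot10^{-5}>\varepsilon .
\]
This is a contradiction.
\end{proof}

\subsection{Proofs of the Main Theorems}\label{mainproofs}

By Lemma \ref{rescale} and homogeneity, for the diagonal results it suffices to take $|r_j|\le1$ and to estimate the largest path weight.

\begin{proof}[Proof of Theorem \ref{exact}, lower bound]
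Let $\omega=e^{2\pi i/K}$, $\lambda_j=\omega^j/2$ and $r_j=\omega^j$. This is the impulse train of Section \ref{optimal}. Its transfer function has $K$ distinct poles, and
\begin{equation}\label{infinity}
\lim_{z\to\infty}zR(z)=-\sum_{j=1}^K\frac{r_j}{\lambda_j}=-2K .
\end{equation}
Consider any realization of depth $l$ and width $m$. By \eqref{paths}, every $\lambda_j$ is the eigenvalue of some node. This leaves $lm-K=l-1$ further nodes.

A path with at least two nonzero eigenvalues contributes $O(z^{-2})$ to \eqref{paths} as $z\to\infty$. By \eqref{infinity}, some path has at most one nonzero eigenvalue. So the $l-1$ further nodes all have eigenvalue zero and lie in different layers. The remaining layer has $m$ eigenvalues of modulus $1/2$.

It follows that exactly $m$ paths have one nonzero eigenvalue and all other paths have more. Each of these $m$ paths contributes a term of modulus $2|W(\mathbf i)|$ to \eqref{infinity}. Hence one of them has $|W(\mathbf i)|\ge K/m$.
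\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}, upper bound]
For $l=1$ the target is its own realization. For $m=1$ we append layers with eigenvalue zero and weight one. The case $l=2$ is \eqref{two}. So let $l\ge3$ and $m\ge6$, and assume \eqref{generic}.

Put $P_1=\{1,\dots,m\}$ and set aside the two indices in $E=\{m+1,m+2\}$. The remaining indices form a set $J$ of size
\[
n=K-m-2=(l-1)(m-1)-2\ge8 .
\]
Split $J$ into consecutive blocks $P_2,\dots,P_l$ with $|P_2|=m-3$ and $|P_k|=m-1$ for $k\ge3$. Put $\gamma=n/m$, so that $K/m=1+\gamma+2/m$.

\smallskip\noindent\emph{Step 1: the first division.}
Fix $\varrho$ with $|\lambda_{m+2}|<\varrho<|\lambda_{m+3}|$. Apply Lemma \ref{step} to $P_1$ and $J$, with the residues on $P_1$ replaced by zero and with $\kappa=2\gamma$. Here $M\le n=m\gamma<m\kappa$. We obtain
\begin{equation}\label{first}
\sum_{j\in J}r_je_j=\sum_{p\in P_1}\frac{\lambda_p}\varrho\tau_pe_p+\Phi_1R_2,\qquad|\tau_p|\le2\gamma,\qquad\sum_{p\in P_1}|\tau_p|\le m\gamma .
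\end{equation}
The symbols $\varrho$ and $\tau_p$ keep these values for the rest of the proof. Let $M_k$ denote $\sqrt n$ times the Euclidean norm of the residues of $R_k$. By \eqref{recursion}, $4/M_2^2\ge\gamma^{-2}-(2\gamma)^{-2}$, so $M_2^2\le16\gamma^2/3$.

\smallskip\noindent\emph{Step 2: the later divisions.}
We construct $R_3,\dots,R_l$ while maintaining $M_k^2\le6\gamma^2$. Under this bound, every residue of $R_k$ has modulus at most $M_k/\sqrt n\le\gamma$, and $M_k<3\gamma\le|P_k|\gamma$. For $2\le k<l$ we may therefore apply Lemma \ref{step} to $P_k$ and $P_{k+1}\cup\dots\cup P_l$, with the same $n$ and with $\kappa=\gamma$. By \eqref{tap}, this gives $R_k=T_k+\Phi_kR_{k+1}$ with $|H_p|\le\gamma$ and $|b_p|\le1$ on $P_k$. Since $|P_2|\ge3$ and $|P_k|\ge5$ for $k\ge3$, inequality \eqref{recursion} gives
\[
\frac{4\gamma^2}{M_3^2}\ge\frac{27}{16}-1=\frac{11}{16},\qquad\frac{4\gamma^2}{M_{k+1}^2}\ge\frac{25}6-1\quad(k\ge3).
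\]
Both right-hand sides exceed $2/3$, so $M_{k+1}^2\le6\gamma^2$. Finally put $T_l=R_l$. Its coefficients also have modulus at most $\gamma$.

\smallskip\noindent\emph{Step 3: levelling the first layer.}
We claim that there are numbers $\tau'_p$, $p\in P_1$, with
\begin{equation}\label{level}
\sum_p\tau'_p=\sum_p\tau_p,\qquad|\tau'_p|\le\gamma,\qquad|\tau'_p-\tau_p|\le\gamma .
\end{equation}
Call $p$ heavy if $|\tau_p|>\gamma$, and light otherwise. For heavy $p$, put $\tau'_p=\gamma\tau_p/|\tau_p|$. Let
\[
X=\sum_{p\text{ heavy}}(\tau_p-\tau'_p),\qquad Y=\sum_{p\text{ light}}(\gamma-|\tau_p|).
\]
Since $\sum_p|\tau_p|\le m\gamma$, we have $|X|\le\sum_{p\text{ heavy}}(|\tau_p|-\gamma)\le Y$. For light $p$, put $\tau'_p=\tau_p+(\gamma-|\tau_p|)X/Y$, reading $X/Y$ as zero if $Y=0$. Together with $|\tau_p|\le2\gamma$, this gives \eqref{level}.

The two indices in $E$ let us make this adjustment. For $p\in P_1$ and $q\in E$, put
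\[
s_{pq}=\frac{r_q}m+\frac{\lambda_q}{2\varrho}(\tau'_p-\tau_p),\qquad W_{pq}=s_{pq}\Bigl(1-\frac{\lambda_p}{\lambda_q}\Bigr).
\]
Then $\sum_ps_{pq}=r_q$. Multiply \eqref{basic} by $s_{pq}$, sum over $p$ and $q$, and combine the result with \eqref{first}. We obtain
\[
R=\sum_{p\in P_1}H_pe_p+\Phi_1R_2+\sum_{q\in E}\sum_{p\in P_1}W_{pq}e_pe_q,\qquad
H_p=r_p+\frac{\lambda_p}\varrho\tau'_p+\frac1m\sum_{q\in E}r_q\frac{\lambda_p}{\lambda_q}.
\]
Since $|\lambda_p|<|\lambda_q|<\varrho$, it follows from \eqref{level} that
\[
|H_p|\le1+\gamma+\frac2m=\frac Km,\qquad|W_{pq}|\le2\Bigl(\frac1m+\frac\gamma2\Bigr)<\frac Km .
\]
As $|P_2|=m-3$, the second layer has two unused nodes. Lemma \ref{nested} therefore realizes $R$ with all path weights of modulus at most $K/m$.

By Lemma \ref{rescale}, the inclusion in the theorem holds whenever $c_2^{l+1}\ge(K/m)c_1^2$. The lower bound shows that it fails otherwise.
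\end{proof}

\begin{proof}[Proof of Theorem \ref{narrow}]
Assume \eqref{generic}.

\smallskip\noindent\emph{Widths three to five.}
Split the indices into consecutive blocks with $|P_1|=m$ and $|P_k|=m-1$ for $k\ge2$. We apply Lemma \ref{step} successively to $P_1,\dots,P_{l-1}$, with $n=K$ and $\kappa=K/(m-2)$, maintaining $M\le K$. This bound holds initially.

Suppose that it holds at some step. Then $M\le(m-2)\kappa<d\kappa$. Every residue has modulus at most $\sqrt K$, and $\sqrt K\le\kappa$ because $K\ge2m-1\ge(m-2)^2$. So the lemma applies. Since $M'>0$, inequality \eqref{pyth} gives $\nu\kappa<M$ and hence $\nu\le m-3$. Then $d-\nu\ge2$, and \eqref{pyth} gives $M'\le M$.

Thus all coefficients $H_p$, including those of $T_l=R_l$, have modulus at most $\kappa$. Lemma \ref{nested} gives $\Gamma_{l,m}\le K/(m-2)$.

\smallskip\noindent\emph{Width two.}
Here $K=l+1$. Use the line through $0$ and $\lambda_1$ to split the eigenvalues into two classes, one in each closed half-plane. Since $\lambda_1$ may join either class, we can make both nonempty.

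Consider $\sum_jr_je_j$ over one class, and apply Lemma \ref{plane} to its eigenvalues with the weights $|r_j/\lambda_j|^\eta$. This gives an index $p$ such that the numbers $r'_j=r_j(1-\lambda_p/\lambda_j)$ satisfy $\sum_{j\ne p}|r'_j|^\eta\le\sum_j|r_j|^\eta$. By \eqref{basic},
\[
\sum_jr_je_j=He_p+e_p\sum_{j\ne p}r'_je_j,\qquad H=\sum_jr_j-\sum_{j\ne p}r'_j .
\]
Repeat this with $\sum_{j\ne p}r'_je_j$ until the class is exhausted. At every stage the residues satisfy $\sum_j|r_j|\le(\sum_j|r_j|^\eta)^{1/\eta}\le K^{1/\eta}$. Treating both classes in this way, we obtain
\begin{equation}\label{chains}
R=\sum_{k=1}^nH_k\,e_{p_1}\cdots e_{p_k}+\sum_{k=1}^{n'}H'_k\,e_{q_1}\cdots e_{q_k},\qquad|H_k|,|H'_k|\le2K^{1/\eta},
\end{equation}
where $n,n'\ge1$ and $n+n'=l+1$.

Give the first nodes of layers $1,\dots,l$ the eigenvalues $(0,\dots,0,\lambda_{p_1},\dots,\lambda_{p_n})$, and give the second nodes the eigenvalues $(\lambda_{q_{n'}},\dots,\lambda_{q_1},0,\dots,0)$. Take
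\[
B_1=\begin{pmatrix}1\\W_0\end{pmatrix},\qquad
B_{s+1}=\begin{pmatrix}1&0\\W_s&1\end{pmatrix}\quad(1\le s<l),\qquad
C=\begin{pmatrix}W_l\\1\end{pmatrix}.
\]
A path of nonzero weight uses the first node in the first $s$ layers and the second node afterwards, for some $0\le s\le l$. It contributes $W_se_{q_1}\cdots e_{q_{n'-s}}$ if $s<n'$, and $W_se_{p_1}\cdots e_{p_{s-n'+1}}$ if $s\ge n'$. Choosing the $W_s$ to be the coefficients in \eqref{chains} proves the bound with $\alpha=1/\eta$.

\smallskip
Combining these bounds with Theorem \ref{exact}, we have $(l+1)/2\le\Gamma_{l,m}\le2(l+1)^\alpha$ for all $l,m\ge2$. The last assertion follows from \eqref{gamma}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{depth}]
The first statement is Theorem \ref{exact} with $m=n/l+1\ge6$ and $K=n+1$.

For the second, put $X=2\ln c_1/\ln c_2$. Since $n+1\le l(m_l-1)+1$, we may pad the target with zero residues. The constructions above then show that depth $l$ suffices whenever $c_2^{l+1}\ge2(l+1)^\alpha c_1^2$. For large $c_1$, this holds with $l=\lceil X+(\alpha+1)\ln X/\ln c_2\rceil$. This proves the upper bound on $L=L(c_1,c_2)$.

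For the lower bound, take $n=L!$ and the impulse train with $K=n+1$, scaled by $c_1^2$. It lies in $\cH^{m_l}_{c_2,l}$ for some $l\le L$, and this $l$ divides $n$. The proof of the lower bound in Theorem \ref{exact} gives
\[
c_2^{l+1}\ge\frac K{m_l}c_1^2\ge\frac{l+1}2c_1^2 .
\]
This first shows that $l+1\ge X$, and then that $L+1\ge l+1\ge X+\ln(X/2)/\ln c_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{normal}]
A shallow model in which all entries of $B_1$ and $C$ equal $c_1$ has $\rho(0)=Kc_1^2$. Every kernel in $\cG^m_{c_2,l}$ has $|\rho(0)|=|C^TB_l\cdots B_1|\le m^lc_2^{l+1}$. This proves the lower bound.

The upper bound is trivial for $l=1$. For $m\le2$ it follows from the bound $2(Kc_1^2)^{1/(l+1)}$ of \cite[Corollary 4.4]{Bao}. So let $l\ge2$ and $m\ge3$. Unitary diagonalization of the shallow model gives $R=\sum_jr_je_j$ with $\|r\|_1\le\|B_1\|_2\|C\|_2\le Kc_1^2$. By homogeneity we may assume that $\|r\|_1\le1$. We also assume \eqref{generic}.

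Use consecutive blocks with $|P_1|=m$ and $|P_k|=m-1$ for $k\ge2$. At each division, take $\Phi$ from Lemma \ref{logopt} with $\xi=(1,\dots,1)$ and $\mu_j=|r_j|$, where $r$ is the current vector of residues. By \eqref{dominate} and Cauchy--Schwarz,
\[
\sum_{j\in J}|r'_j\Psi(w_j)|\le\|r_J\|_1\qquad(\Psi\in V_\xi).
\]
Hence \eqref{dual} gives $\sum_p|\tau_p|\le\|r_J\|_1$, and \eqref{half} gives $\frac d2\|r'\|_1\le\|r_J\|_1$. Before continuing, replace $\Phi$ by $\frac2d\Phi$ and $r'$ by $\frac d2r'$. The $\ell^1$ norm of the residues then never exceeds one. We arrive at \eqref{nest} with $|b_p|\le2/|P_k|$ on $P_k$ and $\sum_{p\in P_k}|H_p|\le1$ for each $k$.

For $p\in P_k$, put $\beta_p=1/|P_k|+|H_p|$. In \eqref{matrices}, multiply the $p$-th entry of $u_k$ by $\sqrt{\beta_p}$, and divide the $p$-th entries of $v_k$ and $g_k$ by $\sqrt{\beta_p}$. The kernel is unchanged, and now
\[
\|u_k\|_2\le\sqrt2,\qquad\|v_k\|_2\le2,\qquad\|g_k\|_2\le\sqrt2,\qquad\|o_k\|_2\le1 .
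\]

Choose a unitary matrix $U_k$ that maps the span of $u_k,o_k,\bar v_k,\bar g_k$ into the span of at most four columns of the unitary Fourier matrix. Every vector $a$ in the former span satisfies $\|U_ka\|_\infty\le2\|a\|_2/\sqrt m$. Change the basis of layer $k$ by $U_k$. The new state matrices $U_kA_kU_k^*$ are normal. The entries of $U_1B_1$ and $C^TU_l^*$ have modulus at most $2\sqrt2/\sqrt m$. Those of $U_{k+1}B_{k+1}U_k^*$ have modulus at most
\[
\frac4m\bigl(\|u_{k+1}\|_2\|v_k\|_2+\|o_{k+1}\|_2\|g_k\|_2\bigr)\le\frac{12\sqrt2}m<\frac{17}m .
\]
The product of these $l+1$ bounds is at most $17^{l+1}m^{-l}$. Multiplying the weight matrices by scalars with product one makes every bound at most $17m^{-l/(l+1)}$. Restoring the factor $Kc_1^2$ completes the proof.
\end{proof}

\end{document}
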